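\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof.} }

\begin{document}

\title{The complexity of existence of the maximum likelihood estimate in discrete loglinear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimate (mle) in a discrete graphical model exists if and only if the data vector lies on no proper face of the marginal polytope. In high dimension, the smallest face containing the data vector is approximated by means of small submodels. We study what such methods, or any efficient method, can guarantee when the observations themselves are given.

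For binary variables and at most five observations, the mle exists exactly when no marginal count is zero. For six observations we prove that existence is NP-complete. Even on graphs of bounded degree, it is NP-hard to tell whether all $2^p$ cells receive a positive fitted probability or only the six observed cells do. The second case can occur while the mle exists in every submodel containing up to a fixed fraction of the variables. We also show that it is NP-hard to distinguish a perfect fit from a fit barely better than that of the uniform distribution.

We then turn to the square lattice. Existence is again NP-complete. Hence, unless P${}={}$NP, it is tractable on a minor-closed class of graphs if and only if the class has bounded treewidth. On the lattice, however, local models do decide existence for all data except those very close to the boundary.
\end{abstract}

\section{Introduction}
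Let $G=(V,E)$ be an undirected graph on $p$ vertices, each carrying a variable with values $\pm1$. A data set is a list of $N$ observations $x^{(1)},\ldots,x^{(N)}$ in $I=\{\pm1\}^V$, that is, a contingency table with $2^p$ cells of which at most $N$ are occupied. We fit the hierarchical loglinear model
\begin{equation}\label{model}
\log p_\theta(x)=\sum_{v\in V}\theta_vx_v+\sum_{uv\in E}\theta_{uv}x_ux_v-\psi(\theta),
\end{equation}
known as the Ising model. If $G$ has no triangle, this is the binary graphical model Markov with respect to $G$. All our hardness results concern such graphs.

The maximum likelihood estimate (mle) of $\theta$ need not exist, even when all the marginal counts are positive (Haberman, 1974). It exists if and only if the vector $t$ of sufficient statistics is interior to the marginal polytope (Eriksson et al., 2006). Otherwise, the smallest face containing $t$ determines the cells with positive fitted probability, the estimable parameters and the degrees of freedom. Fienberg and Rinaldo (2012) find this face by linear programs whose size is that of the full table. Massam and Wang (2015) could run these programs for at most 16 variables. They proposed to compute faces in the models of small induced subgraphs and to intersect them, and in their simulations this nearly always gave the smallest face. Wang, Rauh and Massam (2019) complemented this outer approximation with an inner one.

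These papers leave a basic question. Can one find the face, or approximate it with some guarantee, or at least decide whether the mle exists, in time polynomial in $p$ and $N$? The hardness results that we know of do not answer it. Pitowsky (1991) showed that membership in the correlation polytope is NP-complete. Bresler, Gamarnik and Shah (2014) and Montanari (2015) showed that it is hard to recover canonical parameters from mean parameters. In these results the input is a vector of moments without the data. A data set is much more informative, since it writes $t$ as an explicit convex combination of vertices. Indeed, Montanari's point is that discarding the data can make an easy estimation problem hard.

Our first contribution is a negative answer to all three parts of the question, at the smallest possible sample size. For $N\le5$, existence is decided by the edge margins (Theorem \ref{five}). For $N=6$, it is NP-hard to distinguish the two extreme cases in which the smallest face is the whole polytope or a simplex of dimension five (Theorem \ref{six}). Without any complexity assumption, the face can be this simplex while every submodel on at most $cp$ variables has an mle (Corollary \ref{blind}).

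Our second contribution concerns the computation of the mle. For $N$ distinct observations, the supremum of the average loglikelihood always lies between $-p\log2$ and $-\log N$. Theorem \ref{value} shows that it is NP-hard to distinguish the two ends of this range. Theorem \ref{search} shows that it is also hard to find a nearly optimal $\theta$.

Our third contribution concerns the square lattice, on which Massam and Wang ran their experiments. Existence is NP-complete there too (Theorem \ref{lattice}), and this settles its complexity on every minor-closed class of graphs. On the other hand, Theorem \ref{window} gives a converse to their local test of nonexistence. If the data lie slightly inside the polytope of every $L\times L$ window, then the global mle exists.

The proof of Theorem \ref{six} uses the long-code method of H\aa stad (2001) and Khot et al.\ (2007). As in Arora et al.\ (2005), the code is enforced through the theorem of Friedgut, Kalai and Naor (2002). A reduction for existence has two further requirements. In one case, six known cells must be the exact and only optima. In the other, every edge margin must be matched exactly. The proof of Theorem \ref{lattice} is in the spirit of the minimally unsatisfiable formulas of Papadimitriou and Wolfe (1988), with reversible circuits used to obtain planarity.

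Section 2 fixes the notation and states the results that we quote. Sections 3, 4 and 5 contain the three contributions in turn. The longer auxiliary proofs, and the proof of Theorem \ref{lattice}, are in the Appendix.

\section{Preliminaries}
\subsection{The marginal polytope and the extended mle}
Write $f(x)=((x_v)_{v\in V},(x_ux_v)_{uv\in E})$. The {\em moment vector} of a distribution on $I$ is the expectation of $f$. The marginal polytope $P$ is the set of all moment vectors. It has dimension $p+|E|$, and the moment vector $0$ of the uniform distribution is an interior point. The data vector and the average loglikelihood are
$$t=\frac1N\sum_{n=1}^Nf(x^{(n)}),\qquad l(\theta)=\langle\theta,t\rangle-\psi(\theta).$$
We put $l^*=\sup_\theta l(\theta)$ and
$$\lambda(t)=\min\{\lambda\ge0:\ t\in\lambda P\}.$$
The {\em facial set} is the set of cells $x$ for which $f(x)$ lies on the smallest face of $P$ containing $t$. A {\em model function} is a linear combination of $1$ and the coordinates of $f$. The following facts are standard; see Fienberg and Rinaldo (2012), Wang, Rauh and Massam (2019, Section 2) and, for (iii), Bogdan, Bosy and Skalski (2022).

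\begin{proposition}\label{crit}
The following are equivalent:
\begin{enumerate}
\item[(i)] the mle exists;
\item[(ii)] some strictly positive distribution has moment vector $t$;
\item[(iii)] the only nonnegative model function vanishing at all the observations is $0$;
\item[(iv)] $\lambda(t)<1$.
\end{enumerate}
In all cases, the facial set is the union of the supports of the distributions with moment vector $t$. The one with the largest entropy is the extended mle, and its entropy is $-l^*$.
\end{proposition}

The equivalence of (i), (ii) and (iii) holds in every hierarchical model. Note that a nonnegative model function vanishing at the observations vanishes on the whole facial set.

The {\em existence problem} takes as input $G$ and the list of observations, and asks whether the mle exists. It belongs to NP. Indeed, by Steinitz's theorem, an interior point of $P$ is interior to the convex hull of at most $2(p+|E|)$ vertices, and this can be checked by linear programming.

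\subsection{Colourings of graphs of bounded degree}
We use two known results. The first is a form of the PCP theorem (Petrank, 1994; see also the bounded-degree reduction of Bogdanov, Obata and Trevisan, 2002). The second is due to Bogdanov, Obata and Trevisan (2002).

\begin{proposition}\label{pcp}
There are constants $d_0$, $\gamma_0>0$ and $\gamma_1>0$ with the following properties. Consider graphs of maximum degree at most $d_0$, and call such a graph on $n$ vertices {\em far} if every $3$-colouring leaves at least $\gamma_0n$ edges monochromatic.
\begin{enumerate}
\item[(a)] It is NP-hard to distinguish $3$-colourable graphs from far graphs.
\item[(b)] There are arbitrarily large far graphs in which every subgraph on at most $\gamma_1n$ vertices is $3$-colourable.
\end{enumerate}
\end{proposition}

We need a version that also penalizes partial colourings. It is proved in the Appendix.

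\begin{lemma}\label{colour}
There is a constant $\gamma>0$ such that, from any graph $H_0$ on $n$ vertices with degrees at most $d_0$, one can build in polynomial time a connected graph $H$ of bounded degree on $O(n)$ vertices, with the following properties.
\begin{enumerate}
\item[(a)] If $H_0$ is $3$-colourable, then $H$ is $4$-colourable.
\item[(b)] If $H_0$ is far, then for every set $U$ of vertices of $H$ and every $4$-colouring of $U$, at least $\gamma|U|$ edges either leave $U$ or are monochromatic inside $U$.
\end{enumerate}
The graph $H$ consists of $H_0$ and of further vertices and edges that depend only on $n$.
\end{lemma}

\section{The smallest face for a small number of observations}
\subsection{At most five observations}
\begin{theorem}\label{five}
Let $G$ be any graph and let $N\le5$. The mle exists if and only if all the vertex and edge marginal counts are positive.
\end{theorem}
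\pf Necessity follows from Proposition \ref{crit}(ii). For sufficiency, isolated vertices can be fitted independently, so assume that there are none. Then $N\ge4$, and if $N=4$ we have $t=0$.

Let $N=5$. Each variable takes one value twice and the other three times. Relabel so that $+1$ is taken twice. Positivity then forces the count of $(+1,+1)$ to equal one on every edge. Consider two distributions with $\Pr(x_v=1)=2/5$ for all $v$. In the first all the variables are equal, and in the second they are independent. Their mixture with weights $1/6$ and $5/6$ is strictly positive. It gives $(+1,+1)$ probability $\frac16\cdot\frac25+\frac56\cdot\frac4{25}=\frac15$, so its moment vector is $t$. $\square$

\subsection{Six observations}
Haberman's example of nonexistence with positive margins is the triangle with the six nonconstant cells observed. Every variable then has mean $0$ and every edge has moment $-1/3$. We use the same margins on a larger graph.

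\begin{theorem}\label{six}
There are constants $\Delta$ and $\delta>0$ such that, given a triangle-free graph of maximum degree at most $\Delta$ and six observations, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] The mle exists, and moreover $\lambda(t)\le1-\delta$.
\item[(b)] The facial set consists of the six observations, the smallest face is a simplex of dimension $5$, and the extended mle is the empirical distribution.
\end{enumerate}
\end{theorem}

Repeating an observation does not change the facial set. The existence problem is therefore NP-complete for every fixed $N\ge6$.

\subsection{The construction}\label{constr}
We describe a construction with $6m$ observations. Theorem \ref{six} uses $m=1$, and Section 4 uses larger $m$.

\medskip\noindent{\bf Constraints.} Let $H$ be given by Lemma \ref{colour}. Orient its edges arbitrarily and replace each edge $e=(u,v)$ by two arcs $u\to e\to v$ through a new node $e$. Give the first arc the set $D=\{0,1\}$ and the second the set $D=\{1,2\}$, both in $\mathbb{Z}_4$. Call the result $H'$, and let the constant $d$ bound its degrees. A labelling $z$ of the nodes by $\mathbb{Z}_4$ {\em satisfies} an arc $u\to w$ if $z_w-z_u\in D$. If both arcs of $e$ are satisfied, then $z_u\ne z_v$.

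\medskip\noindent{\bf Clouds.} Let $\rho=1/3+\eta$ be a dyadic rational, with $\eta>0$ a small constant to be chosen. Let $R$ be a sufficiently large power of two, depending on $\rho$ and $m$. Define the groups, under coordinatewise multiplication,
$$K=\{k\in\{\pm1\}^3:k_1k_2k_3=1\},\qquad Q=\Big\{a\in\{\pm1\}^{2R}:\prod_ia_i=1\Big\},$$
and let $\Omega=K^m\times Q$. Let $K^*$ be $K$ without its identity. The coordinates of each element of $K^*$ have mean $-1/3$.

Write $a\in Q$ as $R$ pairs $(a_{r1},a_{r2})$, and let $T$ replace every pair by $(a_{r2},-a_{r1})$. For $\nu\in\{\pm1\}^R$, let $\nu a$ be obtained by multiplying the $r$-th pair by $\nu_r$. These maps are commuting bijections of $Q$, and $T^4$ is the identity. Put
$$\phi_{r,z}(a)=(T^za)_{r1},\qquad 1\le r\le R,\quad z\in\mathbb{Z}_4 .$$
For $z=0,1,2,3$ this equals $a_{r1},a_{r2},-a_{r1},-a_{r2}$. With $c(s)=\cos(\pi s/2)$, we have
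\begin{align}
\E_a\,\phi_{r,z}(a)\phi_{r',z'}(a)&=\one_{r=r'}\,c(z'-z)&&\text{for $a$ uniform on $Q$},\label{id1}\\
\tfrac14\textstyle\sum_{z}\phi_{r,z}(a)\phi_{r,z+s}(a)&=c(s)&&\text{for every $a\in Q$}.\label{id2}
\end{align}
The signed coordinate functions on $\Omega$ are called {\em dictators}. The $6m$ functions $\pm k_j$, $1\le j\le 3m$, are the {\em data dictators}. The $4R$ functions $\phi_{r,z}$ are the {\em colour dictators}.

\medskip\noindent{\bf The graph.} The vertices of $G$ are the triples $(u,k,a)$ with $u$ a node of $H'$ and $(k,a)\in\Omega$. Those with a given $u$ form the {\em cloud} of $u$. There are two kinds of edges, and in both $\kappa$ ranges over $(K^*)^m$.
\begin{itemize}
\item {\em Inner edges} join $(u,k,a)$ to $(u,k\kappa,a\mu)$, for every $\mu\in Q$ whose coordinates have mean $-\rho$.
\item For each arc $u\to w$, {\em outer edges} join $(u,k,a)$ to $(w,k\kappa,\nu T^{-s}a)$, for every $s\in D$ and every $\nu\in\{\pm1\}^R$ whose coordinates have mean $-2\rho$.
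\end{itemize}
Such $\mu$ and $\nu$ exist by the choice of $R$. As $|\Omega|$ is a constant, $G$ has bounded degree and $p=O(n)$.

The graph $G$ has no triangle. A triangle cannot meet three clouds, because $H'$ is bipartite. A triangle inside one cloud would give $\|a+a'+a''\|^2/(2R)=3-6\rho<1$, although every coordinate of $a+a'+a''$ is odd. Finally, suppose that two vertices of one cloud have a common neighbour in another. Then $a'=\nu\nu'T^ja$ with $j\in\{0,\pm1\}$. The quantity $\langle a,a'\rangle/(2R)$ is $0$ if $j=\pm1$ and is at least $4\rho-1>0$ if $j=0$. It is not $-\rho$, so the two vertices are not adjacent.

\medskip\noindent{\bf The data.} The observations are the $6m$ cells
\begin{equation}\label{data}
x(u,k,a)=\sigma k_j,\qquad \sigma=\pm1,\quad 1\le j\le3m .
\end{equation}
Thus $t$ equals $0$ at every vertex and $-1/3$ on every edge.

\medskip
For $F:\Omega\to\{\pm1\}$, define
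$$A(F)=-\E\,F(k,a)F(k\kappa,a\mu),$$
where $(k,a)$, $\kappa$ and $\mu$ are independent and uniform on their ranges. Then $A=1/3$ on data dictators and $A=\rho$ on colour dictators. The next lemma is proved in the Appendix. It is essential that its constants do not depend on $\eta$, $R$ or $m$.

\begin{lemma}\label{stable}
There are absolute constants $c_0,\eta_0>0$ and $R_0$ such that the following holds when $\eta\le\eta_0$ and $R\ge R_0$. If $\bar F$ is a dictator nearest to $F$, then
$$A(F)\le A(\bar F)-c_0\Pr(F\ne\bar F),$$
the probability being taken under the uniform distribution on $\Omega$.
\end{lemma}

\subsection{Proof of Theorem \ref{six}}\label{pfsix}
{\bf Suppose that $H_0$ is $3$-colourable.} Colour $H$ properly with $\mathbb{Z}_4$ and permute the four colours uniformly at random. For an edge $e=(u,v)$, the difference $z_v-z_u$ is uniform on $\{1,2,3\}$. Set $z_e-z_u$ equal to $0$ if this difference is $1$, to $1$ if it is $3$, and to a fair random bit if it is $2$. On every arc $u\to w$, the difference $z_w-z_u$ is now uniform on $D$. The law of $z$ is invariant under adding a constant, so $z_u$ is uniform and independent of that difference.

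Choose $r$ uniformly and independently, and set $x(u,k,a)=\phi_{r,z_u}(a)$. Every variable has mean $0$. The moment of an inner edge is the mean of the coordinates of $\mu$, which is $-\rho$. By \eqref{id2}, the moment of an outer edge is
$$\E\big[\nu_r\,\phi_{r,z_u}(a)\phi_{r,z_w-s}(a)\big]=-2\rho\cdot\frac12\sum_{s'\in D}c(s'-s)=-\rho .$$
Hence $3\rho t\in P$, and case (a) holds with $\delta=1-1/(3\rho)$.

\medskip\noindent{\bf Suppose that $H_0$ is far.} A cell $x$ is a family of functions $F_u:\Omega\to\{\pm1\}$, one for each cloud. For an arc $\alpha=(u\to w)$ put
$$B_\alpha(F,F')=-\E\,F(k,a)F'(k\kappa,\nu T^{-s}a),$$
where all the arguments are independent and uniform on their ranges. With $W=(2d+1)/c_0$, consider the model function
$$\Phi(x)=W\sum_uA(F_u)+\sum_{\alpha=(u\to w)}B_\alpha(F_u,F_w).$$
At an observation, every $A$ and every $B_\alpha$ equals $1/3$. Call the resulting value $\Phi^*$. We show that $\Phi(x)<\Phi^*$ at every other cell.

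Let $\bar x$ be obtained by replacing each $F_u$ by a nearest dictator $\bar F_u$, and put $\epsilon_u=\Pr(F_u\ne\bar F_u)$. Each of the two points in the definition of $B_\alpha$ is uniform on $\Omega$, so the replacement changes $B_\alpha$ by at most $2\epsilon_u+2\epsilon_w$. Lemma \ref{stable} gives
\begin{equation}\label{round}
\Phi(x)\le\Phi(\bar x)-\sum_u\epsilon_u .
\end{equation}

We next evaluate $B_\alpha$ on dictators. It equals $1/3$ on two equal data dictators. It is at most $0$ on two different data dictators, and it is $0$ on two dictators of different kinds. By \eqref{id1},
$$B_\alpha(\phi_{r,z},\phi_{r',z'})=\rho\,\one_{r=r'}\sum_{s\in D}c(z'-z-s).$$
This equals $\rho$ if $r=r'$ and $z'-z\in D$, and it is at most $0$ otherwise.

Call an arc {\em bad} if $B_\alpha\le0$ at $\bar x$, and let $b$ be the number of bad arcs. Let $U'$ be the set of nodes that carry a colour dictator in $\bar x$. The values just computed give
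\begin{equation}\label{gain}
\Phi(\bar x)-\Phi^*\le\eta(W+d)|U'|-b/3 .
\end{equation}
Let $U$ be the set of vertices of $H$ in $U'$, coloured by the labels $z$ of their dictators. An edge of $H$ that leaves $U$, or is monochromatic inside $U$, contains a bad arc. Lemma \ref{colour} therefore gives $|U|\le b/\gamma$. Every other node of $U'$ is adjacent to $U$ or lies on a bad arc. Hence $|U'|\le C_1b$, where $C_1=(1+d)/\gamma+1$.

None of $W$, $d$ and $C_1$ depends on $\eta$ or $R$. We may thus fix $\eta\le\eta_0$ so that $\eta(W+d)C_1\le1/6$, and then fix $R$. By \eqref{round} and \eqref{gain},
$$\Phi^*-\Phi(x)\ge\sum_u\epsilon_u+b/6 .$$
If the right-hand side vanishes, then $x=\bar x$, the set $U'$ is empty and no arc is bad. Since $H'$ is connected, all the clouds then carry the same data dictator, so $x$ is an observation.

Thus $\Phi^*-\Phi$ is a nonnegative model function that vanishes exactly at the observations, and these form the facial set. The empirical distribution is uniform on this set. It therefore has the largest entropy and is the extended mle.

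Finally let $m=1$, and suppose that $\sum\beta_{\sigma,j}f(\sigma k_j)=0$ with $\sum\beta_{\sigma,j}=0$. The vertex coordinates give $\sum_j(\beta_{+,j}-\beta_{-,j})k_j=0$ for all $k\in K$. The edge coordinates and the sum condition give $\sum_j(\beta_{+,j}+\beta_{-,j})\kappa_j=0$ for all $\kappa\in K$. The three coordinates are linearly independent on $K$, so $\beta=0$ and the face is a simplex of dimension $5$. Case (b) holds, and the theorem follows from Proposition \ref{pcp}(a). $\square$

\subsection{Consequences for the local approach}
\begin{corollary}\label{blind}
There are a constant $c>0$ and arbitrarily large triangle-free graphs of bounded degree, each with six observations, such that the facial set consists of these observations, while the mle exists in the model of every induced subgraph on at most $cp$ vertices.
\end{corollary}
\pf Apply the construction to a graph $H_0$ from Proposition \ref{pcp}(b). As $H_0$ is far, the facial set is as stated. Let $S$ be a set of at most $\gamma_1n/2$ vertices of $G$. Delete from $H_0$ every edge $e$ whose cloud misses $S$. What remains has at most $\gamma_1n$ non-isolated vertices, so it is $3$-colourable. The graph constructed from it contains $G_S$ as an induced subgraph, with the same data, and it carries a strictly positive distribution matching its data vector. The marginal of that distribution on $S$ shows that the mle exists for $G_S$. Since $p=O(n)$, the result follows. $\square$

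\begin{remark}
For these data, the outer approximation of Massam and Wang (2015) is the whole polytope for every collection of subsets of size at most $cp$, while the true face has dimension $5$. By Theorem \ref{six}, unless P${}={}$NP, every pair of inner and outer approximations whose dimensions are computable in polynomial time leaves this same gap on some data set.
\end{remark}

\section{Maximizing the likelihood}
\subsection{The value of the maximum}
For $N$ distinct observations we have $-p\log2\le l^*\le-\log N$. The lower bound is the fit of the uniform distribution, and the upper bound is that of the saturated model.

\begin{theorem}\label{value}
For every $\epsilon>0$ there are constants $N$ and $\Delta$ such that, given a triangle-free graph of maximum degree at most $\Delta$ and $N$ distinct observations, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] The mle exists and $l^*\le-(1-\epsilon)\,p\log2$.
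\item[(b)] The extended mle is the empirical distribution, so that $l^*=-\log N$.
\end{enumerate}
\end{theorem}
\pf Use the construction of Section \ref{constr} with $m$ a large multiple of $4$. Put $M=3m$ and take $2R\ge M$.

The elements of $K^m$ with exactly $3m/4$ blocks in $K^*$ have coordinate sum $0$, and they span the hyperplane of vectors with sum $0$. Indeed, let $w\in\mathbb{R}^M$ be orthogonal to all of them. Varying one block within $K^*$ shows that $w$ is constant on each block. Exchanging such a block with an identity block shows that $w$ is constant. Choose a basis $k^{(2)},\ldots,k^{(M)}$ of the hyperplane among these elements. Let $k^{(1)}\in K^m$ have $3m/4-1$ blocks in $K^*$, so that its sum is $4$. Then $k^{(1)},\ldots,k^{(M)}$ is a basis of $\mathbb{R}^M$. Let $a^{(1)},\ldots,a^{(M)}$ be distinct rows of the Sylvester--Hadamard matrix of order $2R$. They are orthogonal and belong to $Q$.

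For each node $u$, add $C_2$ new vertices, each joined to the $M$ vertices $v_i=(u,k^{(i)},a^{(i)})$. The $v_i$ are pairwise non-adjacent, so no triangle is created. In the observation \eqref{data}, give every new variable $y$ the value $\sigma$. The sample mean of $y$ is $0$. The sample mean of $yx_{v_i}$ is $4/M$ for $i=1$ and $0$ for $i>1$.

Suppose that $H_0$ is $3$-colourable. On the old vertices, mix the distribution of Section \ref{pfsix} with the uniform one so as to obtain the moment vector $t$. Under this mixture the $x_{v_i}$ are uncorrelated, because the $a^{(i)}$ are orthogonal. Given the old variables, draw the new ones independently, each with mean $(4/M)x_{v_1}$. The result is strictly positive and matches the data vector. The conditional entropy of each new variable tends to $\log2$ as $M\to\infty$. The new variables form a fraction $C_2/(C_2+|\Omega|)$ of all the variables. Taking first $m$ and then $C_2$ large gives case (a), by Proposition \ref{crit}.

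Suppose that $H_0$ is far, and take any distribution matching the data vector. By Section \ref{pfsix}, the old variables are given by \eqref{data} for a random pair $(\sigma,J)$. For a new variable $y$, the edge moments give
$$\sum_j\E[y\sigma\one_{J=j}]\,k^{(i)}_j=\frac1M\sum_jk^{(i)}_j,\qquad i=1,\ldots,M .$$
Hence $\E[y\sigma\one_{J=j}]=1/M$ for all $j$. Summing over $j$ gives $\E[y\sigma]=1$, so $y=\sigma$ almost surely. The facial set again consists of the observations, and case (b) holds. $\square$

\subsection{Finding an approximate maximizer}
An algorithm could conceivably find a good $\theta$ without being able to evaluate $l(\theta)$. The next theorem excludes this as well.

\begin{theorem}\label{search}
There is a constant $\epsilon_0>0$ such that, for the graphs and six observations of Theorem \ref{six}, it is NP-hard to find $\theta$ with $l(\theta)\ge l^*-\epsilon_0p$.
\end{theorem}
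\pf Put $M(\theta)=\max_x\langle\theta,f(x)\rangle$, so that $\psi(\theta)\ge M(\theta)$. Split $V$ into $\Delta+1$ independent sets and $E$ into $2\Delta-1$ matchings. A vector with entries $\pm1$ on one of these $3\Delta$ classes, and $0$ elsewhere, belongs to $P$. Hence $M(\theta)\ge\|\theta\|_1/(3\Delta)$.

In case (a) of Theorem \ref{six} we have $l(\theta)\le-\delta M(\theta)$. If $\epsilon_0\le0.3$, an approximate maximizer has $l(\theta)\ge-p$, and so $\|\theta\|_1\le Cp$ with $C=3\Delta/\delta$.

Now take any $\theta$ with $\|\theta\|_1\le Cp$. At least $p/2$ vertices satisfy $|\theta_v|+\sum_u|\theta_{uv}|\le4C$, and they contain an independent set of size at least $p/(2\Delta+2)$. Given the other variables, those of this set are independent, and each takes either value with probability at most $(1+e^{-8C})^{-1}$. Therefore
$$l(\theta)\le-\frac{\log(1+e^{-8C})}{2\Delta+2}\,p=:-2\epsilon_0p .$$
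In case (b) we have $l^*=-\log6$, so for large $p$ no such $\theta$ is an approximate maximizer. Comparing $\|\theta\|_1$ with $Cp$ thus distinguishes the two cases. $\square$

\section{The square lattice}
\subsection{Deciding existence exactly}
The graphs of Section 3 contain expanders. The next theorem, proved in the Appendix, shows that existence is hard without them. Here $N$ is part of the input.

\begin{theorem}\label{lattice}
The existence problem is NP-complete for the binary graphical model of the four-neighbour square lattice.
\end{theorem}

\begin{corollary}
On a minor-closed class of graphs, the existence problem for the model \eqref{model} is solvable in polynomial time if the class has bounded treewidth, and it is NP-complete otherwise.
\end{corollary}
\pf For bounded treewidth, $P$ is the projection of the polytope of consistent marginal tables on a junction tree (Wainwright and Jordan, 2008). So $\lambda(t)$ is the value of a linear program of polynomial size. A minor-closed class of unbounded treewidth contains every square lattice (Robertson and Seymour, 1986). $\square$

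\subsection{A local certificate of existence}
Let $G$ be a rectangular lattice and let $L\ge2$. A {\em window} is the intersection of $G$ with an $L\times L$ square. Let $\lambda_L(t)$ be the largest value of $\lambda$ in the models of the windows. The test of Massam and Wang (2015), applied to windows, says that the mle does not exist if $\lambda_L(t)=1$. The shifting technique of Baker (1994) yields a converse.

\begin{theorem}\label{window}
For every data set,
$$\lambda_L(t)\le\lambda(t)\le(1+4/L)\,\lambda_L(t).$$
In particular, the mle exists if $\lambda_L(t)<L/(L+4)$.
\end{theorem}
\pf The first inequality follows by marginalization. For the second, we may assume $t\neq0$ and put $t'=t/\lambda_L(t)$. For $s=0,\ldots,L-1$, cut the lattice after every row and every column whose index is congruent to $s$ modulo $L$. The pieces are windows, and each edge is cut for exactly one $s$. On each piece choose a distribution with the moments prescribed by $t'$. Take the product over the pieces, and average over $s$. The moment vector obtained is $t'+e$, where $e$ vanishes at the vertices and $|e_{uv}|=|t'_ut'_v-t'_{uv}|/L\le2/L$.

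Every vector that vanishes at the vertices and has edge entries in $[-1/2,1/2]$ belongs to $P$. To see this, make the rows independent symmetric Markov chains with twice the prescribed horizontal correlations. Do the same for the columns, and average the two distributions. Hence $\lambda(-e)\le4/L$, and $\lambda(t')\le\lambda(t'+e)+\lambda(-e)\le1+4/L$. $\square$

\medskip
A window has treewidth at most $L$, so $\lambda_L(t)$ can be computed in time $2^{O(L)}$ times a polynomial in $p$ and $N$. Windows of side $L>4/\delta$ certify existence whenever $\lambda(t)\le1-\delta$, whatever the size of the lattice. On the lattice, the two cases of Theorem \ref{six} can therefore be distinguished locally.

\section{Conclusion}
We have shown that existence of the mle in a binary graphical model is a matter of marginal zeros for up to five observations, and is NP-complete from six observations on. On general graphs of bounded degree, it is NP-hard even to distinguish the extreme values of the dimension of the face, or of the maximized likelihood. On the lattice, exact existence remains NP-complete, but local models settle it outside a thin layer along the boundary of the polytope.

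These are worst-case statements. They do not contradict the good behaviour of local methods on simulated data, but they show that a guarantee of exactness must rest on an assumption about the data or the graph. We have not tried to make the degree in Theorem \ref{six} small, and we do not know whether Theorem \ref{lattice} holds with a bounded number of observations.

\section{Appendix}
\subsection{Proof of Lemma \ref{colour}}
After adding $O(n)$ isolated vertices if necessary, put on the vertex set of $H_0$ an explicit expander $X$ of bounded degree (Hoory, Linial and Wigderson, 2006). Thus, for a constant $h>0$, at least $h|S|$ edges of $X$ leave any set $S$ containing at most half of the vertices. For each vertex $v$ of $H_0$, add a vertex $v^*$ adjacent to $v$. For each edge $uv$ of $X$, add a new triangle and join its three vertices to both $u^*$ and $v^*$. This defines $H$. The edges of $X$ themselves are not added.

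For (a), colour $H_0$ and the triangles with three colours, and give all starred vertices the fourth.

For (b), give each vertex one of five states: its colour if it lies in $U$, and ``blank'' otherwise. Let $b$ be the number of edges counted in the lemma, and call these edges faulty. If none of the nine edges attached to $uv\in X$ is faulty, then $u^*$ and $v^*$ have the same state. By expansion, all but $O(b)$ starred vertices share one state.

Suppose that this state is blank. Every vertex of $U$ is then an exceptional starred vertex, a neighbour of one, or an end of a faulty edge. Hence $|U|=O(b)$.

Suppose that it is a colour. Then all but $O(b)$ vertices of $H_0$ carry one of the other three colours. Colouring the rest arbitrarily gives a $3$-colouring of $H_0$ with $O(b)$ monochromatic edges. Since $H_0$ is far, $n=O(b)$, and again $|U|=O(b)$. $\square$

\subsection{Proof of Lemma \ref{stable}}
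Expand $F$ in the characters $\chi$ of $\Omega$. Then $A(F)=-\sum_\chi\tau_\chi\hat F(\chi)^2$, where $\tau_\chi=\E\chi(\kappa,\mu)$. A character is the product of nontrivial characters of $j$ of the copies of $K$ and a monomial $\prod_{i\in S}a_i$. Complementary sets $S$ give the same function on $Q$, so we may take $s=|S|\le R$. Then
$$\tau_\chi=(-1/3)^j\tau_s,\qquad\tau_s=\E\prod_{i\in S}\mu_i .$$
We have $\tau_0=1$, $\tau_1=-\rho$ and $\tau_2=\rho^2+O(1/R)$. For $s\ge3$, pair three elements of $S$ with three elements outside $S$. Swapping the entries of $\mu$ in the first pair on which they differ is an involution that changes the sign of the product. Hence $|\tau_s|$ is at most the probability that the entries agree in each of the three pairs, which is $((1+\rho^2)/2)^3+O(1/R)$. For $\rho\le0.35$ and $R\ge R_0$, it follows that $\tau_\chi\ge-1/4$ unless $\chi$ is one of the $3m+2R$ coordinates.

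Let $g=\sum_ic_i\chi_i$ be the projection of $F$ on the span of the coordinates. Put $\omega=\|F-g\|_2^2=1-\sum c_i^2$, and let $w$ be the part of $\sum c_i^2$ that comes from the coordinates of $a$. Then
\begin{equation}\label{spec}
A(F)\le\rho w+\frac{1-\omega-w}3+\frac\omega4=\frac13+\eta w-\frac\omega{12}.
\end{equation}

Put $\epsilon=\Pr(F\ne\bar F)=(1-\max|c_i|)/2$. We claim that $\epsilon\le C\omega$ for an absolute constant $C$. On the cube this is the theorem of Friedgut, Kalai and Naor (2002), and we adapt the usual proof. We may assume $\omega\le1/2$. The function $q=g^2-1=(g-F)(g+F)$ satisfies $\|q\|_1\le2\sqrt\omega$. The coordinates of $k$ are monomials of degree at most two in independent signs, and any eight coordinates of $a$ are independent. The first four moments of $q$ are therefore those of a polynomial of degree at most four in independent signs. Bonami's inequality (O'Donnell, 2014, Chapter 9) gives $\|q\|_4\le9\|q\|_2$, and H\"older's inequality then gives $\|q\|_2\le81\|q\|_1$. The products $\chi_i\chi_{i'}$, $i<i'$, are distinct nontrivial characters. Hence
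$$162^2\omega\ge\mathrm{Var}(q)=4\sum_{i<i'}c_i^2c_{i'}^2\ge2(1-\omega)\big(1-\omega-\max_ic_i^2\big),$$
which proves the claim.

If $\bar F$ is a colour dictator, then \eqref{spec} and $w\le1$ give $A(F)\le\rho-\epsilon/(12C)$. If $\bar F$ is a data dictator, then $w\le1-(1-2\epsilon)^2\le4\epsilon$, and $A(F)\le1/3+4\eta\epsilon-\epsilon/(12C)$. The lemma holds with $c_0=1/(24C)$ and $\eta_0=\min(c_0/4,1/60)$. $\square$

\subsection{Proof of Theorem \ref{lattice}}
In this subsection variables take the values $0$ and $1$, which does not change the model. Vectors of bits are added modulo $2$, and $e_i$ is the $i$-th unit vector. We first build a planar hierarchical model, and then simulate it on the lattice.

\medskip\noindent{\bf Reversible circuits.} A reversible circuit on $n\ge3$ wires is a sequence of gates, each a bijection on the bit patterns of at most four consecutive wires. It is NP-hard to decide whether such a circuit computes a map $\Pi$ other than the identity (Jordan, 2014). We recall why. Barrington (1989) converts a 3-CNF formula, in polynomial time, into a sequence of permutations of five symbols, each selected by one variable. Their product is a $5$-cycle if the formula is true and the identity otherwise. One stores the symbol on three further wires, and uses swaps to make the wires of each gate consecutive.

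A {\em link} is the identity gate on one wire. We put in front of the circuit several {\em test sections}. Each consists of a circuit for a map $S^{-1}$, a marked link on a wire $j$, and a circuit for $S$, so it does not change $\Pi$. If the marked link flips its bit instead of copying it, the section maps $x$ to $S(S^{-1}x+e_j)$. We include the following sections.
\begin{enumerate}
\item[(S1)] For each vector $\xi$ with at most one zero entry, choose $j$ with $\xi_j=1$ and take $Sx=x+x_j(\xi+e_j)$. With the flip, $x$ is mapped to $x+\xi$.
\item[(S2)] For each $i$, choose $j,j'$ with $i,j,j'$ distinct and take $Sx=x+x_jx_{j'}e_i$. With the flip, $x$ is mapped to $x+e_j+x_{j'}e_i$.
\end{enumerate}
Further links may be inserted anywhere. We require at least two links at each end of every wire, and at least two between consecutive gates on a wire that are not links.

\medskip\noindent{\bf A hierarchical model.} Take one variable for each segment of wire, including the inputs $x_1,\ldots,x_n$ and the outputs $y_1,\ldots,y_n$. Add a {\em chain} of variables $c_1,\ldots,c_{n-1}$, and set $c_0=0$ and $c_n=1$. There are two kinds of {\em factors}.
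\begin{itemize}
\item A gate involves its input and output segments. It is valid if its outputs are those that it computes from its inputs.
\item The $i$-th {\em comparator} involves $c_{i-1},c_i,x_i,y_i$. It is valid unless $x_i=y_i$, $c_{i-1}=0$ and $c_i=1$.
\end{itemize}
Two factors share at most one variable. The model functions are the sums $h=\sum_Bh_B$, where $h_B$ is an arbitrary function of the variables of the factor $B$. Let
$$g=(\text{number of invalid factors})-1 .$$
The chain must rise from $0$ to $1$ somewhere. Hence $g$ takes the value $-1$ if and only if $\Pi$ is not the identity. It always takes positive values.

\begin{lemma}\label{span}
In polynomial time one can find either a vector moved by $\Pi$, or a list $\mathcal{L}$ of cells with $g=0$ such that every model function vanishing on $\mathcal{L}$ is a multiple of $g$.
\end{lemma}
\pf A {\em run} is an assignment of the wire variables with at most one invalid gate. Any pattern at a gate, together with any values of the other wires at that time, extends to a run by computing backwards and forwards. The {\em step at $i$} is the chain $c_j=\one_{j\ge i}$.

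Suppose that $\Pi$ fixes the input $x$ of a run. If no gate is invalid, then $y=x$, and any step completes the run to a cell with $g=0$. If one gate is invalid, then $y\ne\Pi x=x$ by reversibility. The step at an index with $x_i\ne y_i$ then gives $g=0$.

The list $\mathcal{L}$ consists of the polynomially many cells used below. They do not depend on the function being examined. When no chain is specified, we complete the run as just described. Whenever we use that $\Pi$ fixes a vector, we check this by evaluation, and we stop if the check fails.

Let $h=\sum h_B$ vanish on $\mathcal{L}$. An affine function of a variable can be transferred between the terms of two factors containing it without changing $h$.

{\em Step 1: the chain.} Write $h_i$ for the term of the $i$-th comparator. We arrange, by induction on $i$, that on valid patterns $h_i$ depends only on $(x_i,y_i)$. By (S1) there are four runs with $(x_j,y_j)=(0,1)$ for all $j\ne i$, and with $(x_i,y_i)$ arbitrary. In these runs, every chain that is valid at $i$ gives $g=0$. We use the chains whose variables other than $c_{i-1}$ and $c_i$ equal $1$.

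For $i>1$, changing $c_{i-1}$ shows that on valid patterns $h_i$ does not depend on $c_{i-1}$. For $i<n$, changing $c_i$ alters $h_{i+1}$ by an amount that does not depend on $(x_i,y_i)$. It alters $h_i$ by the opposite amount whenever both patterns are valid. Transferring a multiple of $c_i$ to $h_{i+1}$ completes the induction.

After transferring affine functions of $x_i$ and $y_i$ to the adjacent links, we have $h_i=\kappa_i\one_{x_i\ne y_i}$ on valid patterns, for a constant $\kappa_i$. On the two invalid patterns, write $h_i=\beta_i(x_i)$. Take the runs with no invalid gate whose input has at most two nonzero bits, and compare the steps at $i$ and at $j$. This gives $\beta_i(x_i)=\beta_j(x_j)$ for all $i\ne j$ and all $x_i,x_j$. So all these numbers equal one constant $\beta$. Replace $h$ by $h-\beta g$, putting the constant into the term of a gate. Then $h_i=\kappa_i\one_{x_i\ne y_i}$ on all patterns. It remains to show that $h=0$.

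{\em Step 2: the comparators.} Consider the marked link of the section (S2) for $i$. Set wire $j'$ to $w\in\{0,1\}$ at that time, and set the wires other than $j$ and $j'$ to $0$. Take the four runs given by the patterns $(u,v)$ of the link, and sum $h$ over them with the signs $(-1)^{u+v}$. The terms of earlier gates depend only on $u$, and those of later gates depend only on $v$, so they cancel. The link contributes an amount that does not depend on $w$. The comparators contribute $-2(\kappa_j+w\kappa_i)$. The sum is zero for both values of $w$, so $\kappa_i=0$.

{\em Step 3: the gates.} We make the terms of the gates vanish one after the other, allowing a remainder that is an affine function of $y$. Let $B$ be the first gate not yet treated. Take the runs with pattern $(u,v)$ at $B$ and with the other wires equal to $0$ at that time. The later gates and $y$ depend only on $v$. Hence $h_B(u,v)=\chi(v)$ for some function $\chi$.

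We claim that $\chi$ is affine. This is clear if $B$ acts on one wire. Otherwise, start from the run above with outputs $v$ and no invalid gate. Change the $j$-th output of $B$ and recompute backwards, leaving all later segments as they are. The only invalid gate is now the link that follows this output, and it is the only later gate whose pattern has changed. Hence $\chi(v+e_j)-\chi(v)$ depends only on $j$ and $v_j$, which proves the claim. We transfer $\chi$ to the following gates, or to the remainder if $B$ ends a wire.

At the end, $h$ is an affine function of $y$. It vanishes on the runs with no invalid gate and $y=0,e_1,\ldots,e_n$. Therefore $h=0$. $\square$

\medskip
If a vector moved by $\Pi$ is found, the reduction outputs a fixed instance in which the mle exists. Otherwise, by Proposition \ref{crit}(iii), the mle of the hierarchical model exists for the data $\mathcal{L}$ if and only if $\Pi$ is not the identity.

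\medskip\noindent{\bf Drawing the model on the lattice.} Draw the wires as widely spaced horizontal paths, each edge of which is a link. Replace every other factor by a rectangular {\em block} of new vertices. The variables of the factor are vertices just outside its block, each adjacent to one vertex of the block. We call them its {\em terminals}. Stack the comparator blocks in a column, with $c_i$ between the blocks $i$ and $i+1$. Wire $i$ leaves block $i$ to the east and passes through the gates. It then goes around the top of the drawing and returns to block $i$ from the west. These return paths are nested, so there is no crossing.

The drawing fits in a square lattice of polynomial size. With enough spacing, every edge of the lattice is a link, or lies in a block with its terminals, or has an unused end. We apply Lemma \ref{span} to the circuit with the links of this drawing.

For a block $B$, write $s$ for a pattern of its terminals and $z$ for a pattern of its own vertices. Let $\iota(s)$ be the indicator that $s$ is invalid. Let $\mathcal{W}$ be the space of Ising model functions on the block and its terminals. If the blocks and the spacing exceed a suitable constant, there is $w_0\in\mathcal{W}$ with
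$$\min_zw_0(s,z)=\iota(s)\qquad\text{for all }s .$$
This is the standard simulation of logic by planar Ising models (see De las Cuevas and Cubitt, 2016). One computes $\iota$ by a planar circuit of AND and NOT gates, with each crossing replaced by the usual planar crossover circuit. The relation $c=ab$ is enforced on a triangle by the penalty $ab-2ac-2bc+3c$, and copies and negations are enforced on edges. One adds the output bit to the sum of the penalties. Finally, one embeds this planar graph as a minor of the block, with strong equality penalties on the contracted edges. Only finitely many kinds of blocks occur.

Such a function would create local faces, so we modify it. For each $s$, fix a minimizer $z(s)$ of $w_0(s,\cdot)$. The polyhedron
$$\{w\in\mathcal{W}:\ w(s,z)\ge\iota(s)\text{ for all }s,z,\quad w(s,z(s))=\iota(s)\text{ for all }s\}$$
contains $w_0$ and contains no line. Let $w_B$ be one of its vertices, and call $(s,z)$ {\em tight} if $w_B(s,z)=\iota(s)$. Every $s$ has a tight extension. Because $w_B$ is a vertex,
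\begin{equation}\label{tight}
\text{an element of $\mathcal{W}$ that vanishes on all tight patterns is zero.}
\end{equation}
List the tight extensions of $s$ as $z_1(s),\ldots,z_q(s)$. We allow repetitions, so that $q$ is the same constant for all $s$ and all blocks.

\medskip\noindent{\bf The lattice data.} Take one observation for each cell of $\mathcal{L}$, each $j\le q$ and each pair of bits $(b_0,b_1)$. The variables of the hierarchical model take the values of that cell. Each block takes the pattern $z_j(s)$, where $s$ is the pattern of its terminals. The unused vertices take the value $b_0$ or $b_1$ according to their colour on the chessboard.

Suppose that $\Pi$ is the identity. Add the functions $w_B$ and the indicators of the invalid links, and subtract $1$. This lattice model function is at least $g\ge0$, is not identically zero, and vanishes at all the observations. So the mle does not exist.

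Suppose that $\Pi$ is not the identity. Then there is a strictly positive distribution on the variables of the hierarchical model with the same factor margins as $\mathcal{L}$. Extend it by choosing $j$ uniformly and independently in each block, and by giving the unused vertices independent fair bits. The extension has the same vertex and edge margins as the lattice data. Its support $\Sigma$ is the set of all cells in which every block is tight. A nonnegative lattice model function $h$ that vanishes at the observations therefore vanishes on $\Sigma$. We show that any lattice model function $h$ vanishing on $\Sigma$ is zero.

First assume that $h$ involves no unused vertex. Write it as a sum of link terms and block terms $h_B\in\mathcal{W}$. Varying the tight pattern of one block shows that $h_B(s,z)=\chi_B(s)$ on tight patterns, for some function $\chi_B$. The sum of the $\chi_B$ and the link terms is identically zero. Two factors share at most one variable, so a monomial of degree at least two occurs in at most one of these terms. Hence each $\chi_B$ is affine and belongs to $\mathcal{W}$. By \eqref{tight}, $h_B=\chi_B$ on all patterns, and so $h=0$.

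In general, expand $h$ as a multilinear polynomial in the unused variables, which are free on $\Sigma$. Each coefficient is a lattice model function of the used variables that vanishes on $\Sigma$, so it is zero by the previous paragraph. Thus $h=0$, and the mle exists by Proposition \ref{crit}(iii). $\square$

\section*{References}
\begin{description}\small\itemsep0pt
\item Arora, S., Berger, E., Hazan, E., Kindler, G. and Safra, M. (2005). On non-approximability for quadratic programs. {\em Proc.\ 46th IEEE FOCS}.
\item Baker, B.S. (1994). Approximation algorithms for NP-complete problems on planar graphs. {\em J.\ ACM} 41.
\item Barrington, D.A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. {\em J.\ Comput.\ System Sci.} 38.
\item Bogdan, K., Bosy, M. and Skalski, T. (2022). Maximum likelihood estimation for discrete exponential families and random graphs. {\em ALEA} 19. arXiv:1911.13143.
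\item Bogdanov, A., Obata, K. and Trevisan, L. (2002). A lower bound for testing 3-colorability in bounded-degree graphs. {\em Proc.\ 43rd IEEE FOCS}.
\item Bresler, G., Gamarnik, D. and Shah, D. (2014). Hardness of parameter estimation in graphical models. {\em Advances in Neural Information Processing Systems} 27.
\item De las Cuevas, G. and Cubitt, T.S. (2016). Simple universal models capture all classical spin physics. {\em Science} 351.
\item Eriksson, N., Fienberg, S.E., Rinaldo, A. and Sullivant, S. (2006). Polyhedral conditions for the nonexistence of the MLE for hierarchical log-linear models. {\em J.\ Symbolic Comput.} 41.
\item Fienberg, S.E. and Rinaldo, A. (2012). Maximum likelihood estimation in log-linear models. {\em Ann.\ Statist.} 40.
\item Friedgut, E., Kalai, G. and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. {\em Adv.\ in Appl.\ Math.} 29.
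\item Haberman, S.J. (1974). {\em The Analysis of Frequency Data}. University of Chicago Press.
\item H\aa stad, J. (2001). Some optimal inapproximability results. {\em J.\ ACM} 48.
\item Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. {\em Bull.\ Amer.\ Math.\ Soc.} 43.
\item Jordan, S.P. (2014). Strong equivalence of reversible circuits is coNP-complete. {\em Quantum Inf.\ Comput.} 14.
\item Khot, S., Kindler, G., Mossel, E. and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? {\em SIAM J.\ Comput.} 37.
\item Massam, H. and Wang, N. (2015). A local approach to estimation in discrete loglinear models. arXiv preprint.
\item Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. {\em Electron.\ J.\ Stat.} 9.
\item O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge University Press.
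\item Papadimitriou, C.H. and Wolfe, D. (1988). The complexity of facets resolved. {\em J.\ Comput.\ System Sci.} 37.
\item Petrank, E. (1994). The hardness of approximation: gap location. {\em Comput.\ Complexity} 4.
\item Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. {\em Math.\ Programming} 50.
\item Robertson, N. and Seymour, P.D. (1986). Graph minors. V. Excluding a planar graph. {\em J.\ Combin.\ Theory Ser.\ B} 41.
\item Wainwright, M.J. and Jordan, M.I. (2008). Graphical models, exponential families, and variational inference. {\em Found.\ Trends Mach.\ Learn.} 1.
\item Wang, N., Rauh, J. and Massam, H. (2019). Approximating faces of marginal polytopes in discrete hierarchical models. {\em Ann.\ Statist.} 47. arXiv:1603.04843.
\end{description}

\end{document}
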